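\documentclass[10pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\W}{\mathrm{W}_2}
\newcommand{\Sp}{\mathcal{S}_2}
\newcommand{\V}{\mathbb{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\dg}{\partial\Omega}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{flushleft}
{\Large\textbf{Uniqueness of Fréchet Means of Persistence Diagrams Forces Euclidean Geometry}}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
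\end{center}

\section*{Abstract}

Persistence diagrams that admit a flat grouping, in the sense of Cao and Monod, have a unique Fréchet mean however they are weighted. We determine all finite families of diagrams with this property. The mean is unique for all weights if and only if the pairwise optimal matchings are unique and fit into one grouping, in which bars grouped with the diagonal share their midpoint. The means then form an isometric copy of a Euclidean convex polytope. Thus, in contrast with spheres and Wasserstein spaces, uniqueness leaves no room for curvature. For diagrams without repeated points, it suffices to check three diagrams at a time. The result is also stable: if every Fréchet mean set has diameter at most $\eps$, then all means are within $O(\sqrt{\eps})$ of the weighted averages of one fixed array of points. The exponent $1/2$ is sharp, and the constant must depend on the number of points. Finally, we find in polynomial time every truncation threshold that gives unique means for all weights.

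\paragraph{Keywords:} Fréchet means; groupings; persistent homology; rigidity.

\section{Introduction}

The Fréchet mean summarizes a sample of persistence diagrams by a single diagram, but it can fail to be unique. For statistical purposes, uniqueness at one distribution is rarely enough. Sampling from a population $D_1,\dots,D_L$, or bootstrapping it, changes the weights of the diagrams, and the mean is needed for all of these weights. The flat groupings of \cite{cao} provide this. They require the points to form tight, well-separated clusters far from the diagonal, and they make the problem Euclidean. This paper asks the converse question: \emph{if a family of diagrams has a unique Fréchet mean for all weights, must its geometry be Euclidean?}

Other nonnegatively curved spaces suggest that it need not be. Means are unique for all weights on a small spherical cap \citep{afsari} and among absolutely continuous measures in Wasserstein space \citep{agueh}, and neither is flat. For persistence diagrams, we prove that the answer is yes.

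\paragraph{Related Work.}
Fréchet means of diagrams were introduced by \cite{mileyko} and described through matchings by \cite{turner14}. \cite{munch} introduced groupings and exhibited discontinuities of the mean. For equally weighted finite diagrams, the mean is generically unique \citep{turner20}. \cite{cao} gave the explicit sufficient condition above, together with a variance formula for groupings.

The sufficiency of consistent pairwise matchings for \emph{computing} a mean is known in other settings. It underlies the theory of compatible measures \citep{boissard,panaretos}. For quotients of Euclidean space by finite orthogonal groups, \citet[Theorem 3.9]{mixon} show that the average of pairwise aligned representatives is a Fréchet mean, and observe that the converse fails for a fixed sample. Our isometric lifts are the analogue of their aligned sets, and the easy implication below is their argument. Our contribution is necessity and its quantitative form.

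In the direction of necessity, \cite{huckemann} show that nonuniqueness is dense on noncontractible finite-dimensional Alexandrov spaces. They combine continuity of unique means with uniqueness of the geodesics from a mean to the atoms of the measure. We use versions of the same two ingredients, but the space of diagrams is contractible and our obstruction is metric. \cite{hundrieser} show that nonuniqueness prevents uniformly consistent estimation.

\paragraph{Contributions.}
\begin{itemize}
\item We define \emph{straight} groupings. We prove that one exists exactly when means can be chosen continuously in the weights, exactly when they can be chosen to form a Euclidean polytope, and exactly when some choice can be estimated uniformly (Theorem \ref{thm:rigid}).
\item We characterize uniqueness for all weights (Theorem \ref{thm:unique}) and, in the absence of repeated points, reduce it to triples (Corollary \ref{cor:three}). These results allow diagrams with infinitely many points.
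\item We prove that approximately unique means are approximately affine, with the optimal exponent (Theorem \ref{thm:stable}), and that no such estimate is independent of the number of points (Proposition \ref{prop:size}).
\item We give an exact polynomial-time test for uniqueness and apply it to truncation (Theorem \ref{thm:test}).
\end{itemize}

Section \ref{sec:background} fixes notation. Section \ref{sec:straight} contains the characterization and Section \ref{sec:stable} its stability. Section \ref{sec:trunc} treats truncation, and Section \ref{sec:end} lists what remains open.

\section{Background: Persistence Diagrams, Groupings, and Lifts}\label{sec:background}

\subsection{Persistence Diagrams and Fréchet Means}

We represent a bar with birth $b$ and death $d$ by its \emph{horizontal coordinate} $u=(b+d)/\sqrt2$ and its \emph{height} $h=(d-b)/\sqrt2$. Let $\Omega=\{h>0\}$, and let $\dg=\{h=0\}$ be the diagonal. The \emph{projection} of $(u,h)$ is $(u,0)$. The space $\Sp$ consists of the countable multisets in $\Omega$ with $\sum h^2<\infty$. Each has finitely many points above any positive height.

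A \emph{matching} of two diagrams pairs each of their points with a point of the other diagram or with the diagonal. Its cost is the sum of the squared Euclidean distances, and $\W^2$ is the least cost. Matchings are multisets of pairs, so permuting coincident points does not produce a new matching. We use three standard facts \citep{mileyko,turner14}: $(\Sp,\W)$ is complete and separable, optimal matchings exist, and finitely supported probability measures have Fréchet means.

Fix $D_1,\dots,D_L\in\Sp$, not all empty, and let $H$ be the largest height of their points. \emph{Weights} are vectors $\lambda\in[0,1]^L$ with sum one. They are \emph{positive} if no coordinate vanishes, and $e_j$ denotes the weights concentrated at $j$. Put
\[
F_\lambda(D)=\sum_j\lambda_j\W^2(D,D_j),\qquad \V(\lambda)=\min F_\lambda,\qquad \M(\lambda)=\operatorname{argmin}F_\lambda .
\]
The family \emph{has unique means} if $\M(\lambda)$ is a singleton for all weights $\lambda$. A \emph{choice of means} is a map $m$ with $m(\lambda)\in\M(\lambda)$.

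\subsection{Groupings and Lifts}

A \emph{grouping} is a multiset of rows $(r_1,\dots,r_L)$, called \emph{selections}, with $r_j\in D_j\cup\{\dg\}$, such that the off-diagonal entries of column $j$ list $D_j$ with multiplicity. The \emph{trivial} selection $(\dg,\dots,\dg)$ may be added or removed freely.

It is useful to give the diagonal entries actual positions. For countable sequences $x,y$ in the closed half-plane, let $[x]$ be the multiset of off-diagonal terms of $x$, and let $\|x-y\|^2=\sum_k|x(k)-y(k)|^2$. Then $\W([x],[y])\le\|x-y\|$.

\begin{definition}
A \emph{lift} is an array $X=(x_1,\dots,x_L)$ whose columns are such sequences, on a common index set, with $[x_j]=D_j$ and $\|x_i-x_j\|<\infty$. It is \emph{isometric} if $\|x_i-x_j\|=\W(D_i,D_j)$ for all $i,j$. A \emph{null row} has all its entries equal to one point of $\dg$.
\end{definition}

Forgetting the positions of the diagonal entries turns a lift into a grouping. Define
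\begin{equation}\label{eq:Q}
\bar x_\lambda=\sum_j\lambda_jx_j,\qquad Q_\lambda(X)=\sum_j\lambda_j\|x_j-\bar x_\lambda\|^2=\sum_{i<j}\lambda_i\lambda_j\|x_i-x_j\|^2 .
\end{equation}
For every sequence $z$,
\begin{equation}\label{eq:huygens}
\sum_j\lambda_j\|x_j-z\|^2=Q_\lambda(X)+\|\bar x_\lambda-z\|^2 .
\end{equation}

We can \emph{attach} a diagram $E$ to a sequence $z$ as follows. Take an optimal matching of $[z]$ and $E$. Let $y(k)$ be the off-diagonal partner of $z(k)$ if there is one, and the projection of $z(k)$ otherwise. Append the remaining points of $E$ to $y$ and their projections to $z$. Then $[y]=E$ and $\|y-z\|=\W(E,[z])$. Any columns already present are extended by null rows.

A lift minimizing $Q_\lambda$, and also its grouping, is called \emph{$\lambda$-optimal}. When discussing $\lambda$-optimality, we discard columns of weight zero.

\begin{lemma}\label{lem:lift}
\begin{enumerate}[(a)]
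\item We have $\V(\lambda)=\min_XQ_\lambda(X)$, and $\M(\lambda)$ consists of the diagrams $[\bar x_\lambda]$ of the $\lambda$-optimal lifts.
\item If $X$ is $\lambda$-optimal, then $\|x_j-\bar x_\lambda\|=\W(D_j,[\bar x_\lambda])$, and each diagonal entry is the projection of the mean of its row. Hence $\lambda$ and the grouping determine $X$ up to null rows.
\item Let $\lambda,\lambda'$ have the same support, and let $X,X'$ be optimal for them. After changing null rows and reindexing, $\|\bar x_\lambda-\bar x'_{\lambda'}\|=\W([\bar x_\lambda],[\bar x'_{\lambda'}])$.
\end{enumerate}
\end{lemma}

\begin{proof}
Every lift satisfies $\V(\lambda)\le F_\lambda([\bar x_\lambda])\le Q_\lambda(X)$. Conversely, attach all $D_j$ to a sequence $z$ listing a Fréchet mean. The left side of \eqref{eq:huygens} is then $\V(\lambda)$, so $Q_\lambda(X)=\V(\lambda)$ and $\bar x_\lambda=z$. This proves (a). Equality in $F_\lambda([\bar x_\lambda])\le Q_\lambda(X)$ gives the first claim of (b). The second follows because a diagonal entry placed elsewhere could be moved to decrease $\|x_j-\bar x_\lambda\|$.

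By (b), the non-null rows of an optimal lift correspond to the points of its mean. For (c), pair these rows by an optimal matching of the two means. When a point is sent to the diagonal, pair its row with a null row at its projection.
\end{proof}

For finite diagrams, the least value of $Q_\lambda$ over the lifts of a grouping $G$ is
\begin{equation}\label{eq:var}
\V(G,\lambda)=\sum_{\text{selections}}\Bigg(\sum_{j\in R}\lambda_jh_j^2-\Big(\sum_{j\in R}\lambda_jh_j\Big)^2+\frac{\sum_{i<j\in R}\lambda_i\lambda_j(u_i-u_j)^2}{\sum_{j\in R}\lambda_j}\Bigg),
\end{equation}
where $(u_j,h_j)$, $j\in R$, are the off-diagonal entries of the selection and $0/0=0$. This is the weighted form of \citet[Theorem 8]{cao}, obtained by placing the diagonal entries below the centroid of the others. It is continuous in $\lambda$.

\section{Straight Groupings and their Fréchet Means}\label{sec:straight}

We first record two ways of modifying a lift. Exchanging a column shows that the mean controls the whole lift.

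\begin{lemma}\label{lem:exchange}
Let $X$ be $\lambda$-optimal. Let $X'$ be a lift on the same index set with $Q_\lambda(X')\le\V(\lambda)+\eta$ and $\|\bar x'_\lambda-\bar x_\lambda\|\le\eps$. Let $Z$ be $X$ with column $j$ replaced by $x'_j$. Then
\[
\lambda_j\|x'_j-x_j\|\le\eps+\sqrt{\eta/2},\qquad Q_\lambda(Z)\le\V(\lambda)+\eta+\eps^2/2 .
\]
\end{lemma}

\begin{proof}
Let $Z'$ be $X'$ with column $j$ replaced by $x_j$. Put $d=\bar x'_\lambda-\bar x_\lambda$ and $f=\lambda_j(x'_j-x_j)$. The means of $Z$ and $Z'$ are $\bar x_\lambda+f$ and $\bar x_\lambda+d-f$. Applying \eqref{eq:huygens} with $z=\bar x_\lambda$ to all four lifts gives
\[
Q_\lambda(Z)+Q_\lambda(Z')=Q_\lambda(X)+Q_\lambda(X')+2\langle f,d\rangle-2\|f\|^2\le2\V(\lambda)+\eta+2\|f\|(\eps-\|f\|).
\]
Both terms on the left are at least $\V(\lambda)$, and both claims follow.
\end{proof}

Splitting a row accounts for the diagonal.

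\begin{lemma}\label{lem:split}
Suppose $Q_\lambda(X)\le\V(\lambda)+\eta$. Consider a row with entries $(u_j,h_j)$, and put $\bar u=\sum_j\lambda_ju_j$. Let $S$ be a set of columns of total weight $p>0$, and let $(u_S,h_S)=p^{-1}\sum_{j\in S}\lambda_j(u_j,h_j)$. Then
\[
(u_S-\bar u)^2\le\frac{\eta}{p}+2h_S\sum_{j\notin S}\lambda_jh_j .
\]
\end{lemma}

\begin{proof}
Replace the row by two rows. The first keeps the entries in $S$ and has $(u_S,0)$ elsewhere. The second keeps the entries outside $S$ and has $(\bar u,0)$ in $S$. The horizontal part of $Q_\lambda$ decreases by at least $p(u_S-\bar u)^2$, while the vertical part increases by $2ph_S\sum_{j\notin S}\lambda_jh_j$. The net decrease is at most $\eta$.
\end{proof}

\subsection{Characterization of Uniqueness}

\begin{definition}\label{def:straight}
A grouping is \emph{straight} if
\begin{enumerate}
\item[(S1)] any two columns induce an optimal matching; and
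\item[(S2)] in each selection containing $\dg$, all off-diagonal entries have the same projection.
\end{enumerate}
\end{definition}

A grouping is straight exactly when it has an isometric lift. Indeed, given (S1) and (S2), place the diagonal entries of each selection at the common projection. Conversely, a diagonal entry of an isometric lift must be the projection of every entry in its row. In particular, this lift is unique up to null rows.

\begin{theorem}\label{thm:rigid}
For $D_1,\dots,D_L\in\Sp$, the following are equivalent.
\begin{enumerate}[(i)]
\item There is a straight grouping.
\item $\V(\lambda)=\sum_{i<j}\lambda_i\lambda_j\W^2(D_i,D_j)$ for some positive $\lambda$, or equivalently for all $\lambda$.
\item There are a choice of means $m$ and vectors $v_1,\dots,v_L$ in a Euclidean space such that
\[
\W(m(\lambda),m(\mu))=\Big\|\sum_j(\lambda_j-\mu_j)v_j\Big\|\quad\text{for all }\lambda,\mu.
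\]
\item There are a choice of means $m$ and estimators $\hat m_B$, based on $B$ independent labels drawn from $\lambda$, such that $\sup_\lambda\E_\lambda[\W^2(\hat m_B,m(\lambda))]\to0$ as $B\to\infty$.
\item There is a choice of means that is continuous on the positive weights.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{(i)$\Leftrightarrow$(ii).} By \eqref{eq:Q}, $Q_\lambda(X)\ge\sum_{i<j}\lambda_i\lambda_j\W^2(D_i,D_j)$. Equality holds for isometric lifts, and for positive $\lambda$ only for them. Apply Lemma \ref{lem:lift}(a).

\emph{(i)$\Rightarrow$(iii).} An isometric lift $X$ is optimal for all weights. Put $m(\lambda)=[\bar x_\lambda]$ and $v_j=x_j-x_1$. Clearly $\W(m(\lambda),m(\mu))\le\|\bar x_\lambda-\bar x_\mu\|$. For the reverse inequality we may assume, by continuity, that $\mu$ is positive. Attach $m(\mu)$ to $\bar x_\lambda$, obtaining a sequence $y$. By \eqref{eq:huygens} and Lemma \ref{lem:lift}(b),
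\[
Q_\lambda(X)+\|\bar x_\lambda-\bar x_\mu\|^2=F_\lambda(m(\mu))\le\sum_j\lambda_j\|x_j-y\|^2=Q_\lambda(X)+\W^2(m(\lambda),m(\mu)).
\]

\emph{(iii)$\Rightarrow$(iv).} Evaluate $m$ at the empirical weights. The risk is $B^{-1}\sum_{i<j}\lambda_i\lambda_j\|v_i-v_j\|^2$.

\emph{(iv)$\Rightarrow$(v).} This is Le Cam's two-point argument, as in \cite{hundrieser}. Given $t>0$, take $B$ so that the event $A_\lambda=\{\W(\hat m_B,m(\lambda))\le t\}$ has $\mathbb P_\lambda(A_\lambda)\ge2/3$ for all $\lambda$. If $B\|\lambda-\lambda'\|_1<1/3$, then $\mathbb P_\lambda(A_{\lambda'})>1/3$. The two events therefore intersect, and $\W(m(\lambda),m(\lambda'))\le2t$.

\emph{(v)$\Rightarrow$(i).} For each positive $\lambda$, choose an optimal lift $X^\lambda$ with mean $m(\lambda)$, and let $G^\lambda$ be its grouping. We show that $G^\lambda$ does not depend on $\lambda$.

Fix $\lambda$, let $\lambda'\to\lambda$, and pair the rows of $X=X^\lambda$ and $X'=X^{\lambda'}$ by Lemma \ref{lem:lift}(c). We have $Q_{\lambda'}(X')=F_{\lambda'}(m(\lambda'))\to\V(\lambda)$, so the distances $\|x'_i-x'_j\|$ stay bounded. It follows that $Q_\lambda(X')\to\V(\lambda)$ and
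\[
\|\bar x'_\lambda-\bar x_\lambda\|\le\|\bar x'_\lambda-\bar x'_{\lambda'}\|+\W(m(\lambda'),m(\lambda))\to0 .
\]
Lemma \ref{lem:exchange} gives $\|x'_j-x_j\|\to0$ for every $j$.

Let $S$ be a nonempty set of columns, and let $a=(a_j)_{j\in S}$ with $a_j\in D_j$. Let $N_a(G)<\infty$ count the selections of $G$ that equal $a$ on $S$. Each $a_j$ is at positive distance from $\dg$ and from the other locations in $D_j$. So for $\lambda'$ near $\lambda$, we have $x_j(k)=a_j$ if and only if $x'_j(k)=a_j$, for all $k$ and all $j\in S$. Thus $N_a(G^\lambda)$ is locally constant, and it is constant because the positive weights form a connected set. These counts determine the grouping by downward induction on $|S|$: the multiplicity of the selection equal to $a$ on $S$ and to $\dg$ elsewhere is $N_a$ minus the multiplicities of the other selections extending $a$. Hence all $G^\lambda$ equal one grouping $G$.

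Suppose a selection of $G$ has $\dg$ in column $i$. Lemma \ref{lem:split}, applied to $X^\lambda$ and to single columns, shows that the horizontal coordinates of its off-diagonal entries differ by at most $2H\sqrt{2(1-\lambda_i)}$. Letting $\lambda\to e_i$ proves (S2). By (S2) and Lemma \ref{lem:lift}(b), all $X^\lambda$ agree, up to null rows, with one lift $X$. Let $Y$ be obtained by attaching the other diagrams to $D_i$. Then $Q_\lambda(X)\le Q_\lambda(Y)$ for all positive $\lambda$. Letting $\lambda\to(e_i+e_j)/2$ gives $\|x_i-x_j\|\le\W(D_i,D_j)$, which proves (S1).
\end{proof}

We can now answer the question of the introduction.

\begin{theorem}\label{thm:unique}
A family $D_1,\dots,D_L\in\Sp$ has unique means if and only if it has a straight grouping and every two of its members have a unique optimal matching. In that case the straight grouping is unique, and the set of all weighted Fréchet means is isometric to a convex polytope in $\mathbb R^{L-1}$.
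\end{theorem}

\begin{proof}
Suppose the means $m(\lambda)$ are unique. Two optimal matchings of $D_i$ and $D_j$ give two optimal lifts for $(e_i+e_j)/2$ with the same mean. They coincide by Lemma \ref{lem:lift}(c) and Lemma \ref{lem:exchange} with $\eps=\eta=0$.

To obtain a straight grouping, we verify Theorem \ref{thm:rigid}(v). Take an optimal lift for positive weights, and project all entries of height below $t$ to the diagonal. The mean moves by at most $\max_j(\sum_{a\in D_j,\,h(a)<t}h(a)^2)^{1/2}$, which tends to zero with $t$. If the family has $K_t$ points of height at least $t$, then the new mean has at most $K_t$ points. Their heights are at most $H$, and by Lemma \ref{lem:split} each is within horizontal distance $\sqrt2H$ of one of those $K_t$ points. So the means for positive weights form a totally bounded set, which is relatively compact by completeness. As $\lambda'\to\lambda$, every limit point of $m(\lambda')$ minimizes $F_\lambda$ and hence equals $m(\lambda)$. Thus $m$ is continuous.

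Conversely, suppose there is a straight grouping and optimal matchings are unique. Both properties pass to subfamilies, so it suffices to consider positive weights. By Theorem \ref{thm:rigid}(ii), every optimal lift is then isometric. It remains to show that two groupings $G,G'$ satisfying (S1) are equal.

We use induction on $L$, the case $L\le2$ being given. Let $L\ge3$, so that $G$ and $G'$ agree after any one column is deleted. Fix a tuple $w$ of entries in columns $3,\dots,L$. Let $P$ be the multiset of pairs $(a,b)\ne(\dg,\dg)$ with $(a,b,w)\in G$, and define $P'$ likewise. Deleting column $2$ shows that $P$ and $P'$ use the same points of $D_1$, and deleting column $1$ shows the same for $D_2$. We may therefore exchange $P$ and $P'$ between the matchings of $D_1,D_2$ induced by $G$ and $G'$. The resulting matchings have total cost $2\W^2(D_1,D_2)$, so both are optimal, and uniqueness gives $P=P'$. If $w$ is nontrivial, then $G$ and $G'$ have the same finite number of selections ending in $w$, so the multiplicities of $(\dg,\dg,w)$ also agree. Hence $G=G'$.

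The last assertion is Theorem \ref{thm:rigid}(iii).
\end{proof}

\begin{corollary}\label{cor:three}
Suppose no $D_j$ has a repeated point. If some weighting of $D_1,\dots,D_L$ has two Fréchet means, then so does some weighting of at most three of the diagrams.
\end{corollary}

\begin{proof}
Assume that all subfamilies of size at most three have unique means. On the disjoint union of the diagrams, write $a\sim b$ if $a=b$, or if $a$ and $b$ belong to different diagrams and are paired by their unique optimal matching. Suppose $a\sim b\sim c$ with $a,b,c$ distinct. They lie in three different diagrams, whose straight grouping puts them in one selection, so $a\sim c$. The equivalence classes thus form a grouping satisfying (S1). Its restriction to any three columns is the straight grouping of that triple. A failure of (S2) involves only three columns, so (S2) holds, and Theorem \ref{thm:unique} applies.
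\end{proof}

\subsection{Examples and Convergence of Empirical Means}

In a flat grouping, each point is closer to its partner in another diagram than to any other point of that diagram or to the diagonal. Flat groupings therefore satisfy the conditions of Theorem \ref{thm:unique}. Separated clusters are not necessary, however.

\begin{example}\label{ex:chain}
Consider barcodes with $n$ bars each, none containing another, such that $(u-u')^2<2hh'$ for any two points of the family. This inequality says that pairing the two points is cheaper than sending both to the diagonal, so optimal matchings avoid the diagonal. By the strict rearrangement inequality, applied to births and to deaths, the order-preserving matching is the only optimal one. Grouping the $k$th bars together is straight. The family has unique means, however much these groups overlap.
\end{example}

\begin{example}\label{ex:three}
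In the coordinates $(u,h)$, let $D_1=\{(-a,1)\}$, $D_2=\{(a,1)\}$ and $D_3=\emptyset$, where $0<a\le1/4$. Each pair has unique means. The grouping that joins the two points satisfies (S1) but not (S2). Put $p=\lambda_1+\lambda_2$. By \eqref{eq:var}, joining the points instead of separating them changes the variance by $\lambda_1\lambda_2(4a^2/p-2)$. So for $\lambda_1\lambda_2>0$ the mean is
\[
\{(a(\lambda_2-\lambda_1)/p,\;p)\}\quad\text{if }p>2a^2,\qquad\{(-a,\lambda_1),(a,\lambda_2)\}\quad\text{if }p<2a^2,
\]
and both are means when $p=2a^2$. Thus (S2) is needed, and three cannot be replaced by two in Corollary \ref{cor:three}.
\end{example}

Uniqueness alone now determines the risk, even for populations of infinite support.

\begin{corollary}\label{cor:risk}
Suppose every finite subfamily of a Borel set $\mathcal A\subseteq\Sp$ has unique means. Let $\rho$ be a probability measure on $\mathcal A$ with finite Fréchet variance $\sigma^2$. Then $\rho$ has a Fréchet mean $D_\star$ such that, for every $B$, the mean $\bar D_B$ of $B$ independent samples satisfies $\E[\W^2(\bar D_B,D_\star)]=\sigma^2/B$.
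\end{corollary}

\begin{proof}
All finite subsets of $\mathcal A$ are Euclidean, so there is an isometric embedding $\Phi$ of $\mathcal A$ into a Hilbert space. By Theorems \ref{thm:unique} and \ref{thm:rigid}(iii), sending $\sum_j\lambda_j\Phi(D_j)$ to the corresponding Fréchet mean embeds the convex hull of $\Phi(\mathcal A)$ isometrically in $\Sp$. Extend this map to the closure, and let $D_\star$ be the image of $\int\Phi\,\mathrm d\rho$. If $s^2$ is the variance of $\Phi$, then $\int\W^2(D_\star,\cdot)\,\mathrm d\rho=s^2$ and $\E[\W^2(\bar D_B,D_\star)]=s^2/B$. For any diagram $E$, the integral $\int\W^2(E,\cdot)\,\mathrm d\rho$ is at least the expected empirical Fréchet variance, which is $(1-1/B)s^2$. Letting $B\to\infty$ shows that $D_\star$ is a mean and $s^2=\sigma^2$.
\end{proof}

\begin{remark}
\citet[Theorem 11]{cao} state the upper bound $\sigma^2/B$ for arbitrary groupings. Corollary \ref{cor:risk} confirms it for flat groupings, but it can fail without (S2). For the joined grouping of Example \ref{ex:three} with equal weights, $\sigma^2=2/9+2a^2/3$. The central limit theorem for the displayed mean and Fatou's lemma give $\liminf_BB\,\E[\W^2(\bar D_B,D_\star)]\ge2/9+3a^2/2$.
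\end{remark}

\section{Stability: Nearly Unique Means Are Nearly Affine}\label{sec:stable}

In practice one may tolerate several means if they are close together. We show that this permits only small departures from Euclidean averaging. In this section, $D_j$ has $k_j<\infty$ points and $K=\sum_jk_j$.

\begin{definition}
The \emph{ambiguity} $J$ and the \emph{affine defect} $A$ of the family are
\[
J=\sup_\lambda\operatorname{diam}\M(\lambda),\qquad A=\inf_{X}\ \sup_\lambda\ \sup_{M\in\M(\lambda)}\W(M,[\bar x_\lambda]),
\]
where $X$ ranges over all lifts.
\end{definition}

\begin{theorem}\label{thm:stable}
Every family of finite diagrams satisfies
\[
J/2\le A\le63K^2\sqrt{LHJ}.
\]
The upper bound holds with any lift $X$ that is optimal for equal weights. The exponent of $J$ is sharp: there are families with $K=2$, $L=3$, $H=1$ and arbitrarily small $J>0$ for which $A\ge\sqrt J/4$.
\end{theorem}

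The lower bound is the triangle inequality. For the upper bound we follow an optimal grouping as the weights move. It may jump very many times, so summing the jumps is too wasteful. Instead we use the fact that a single entry has few possible values: if a sequence takes at most $n+1$ values and moves by at most $s$ in each step, then any two of its terms are within $ns$, as one sees by erasing loops.

\subsection{Following an Optimal Grouping}

Fix $\eps>J$. On the closed half-plane, let
\[
d_\partial(a,b)=\min\{|a-b|,\ h(a)+h(b)\}.
\]
This is the metric obtained by collapsing $\dg$ to a point, and the height is $1$-Lipschitz for it.

\begin{lemma}\label{lem:chain}
Let $G,G'$ be optimal for $\lambda,\lambda'$, where $\operatorname{supp}\lambda'\subseteq\operatorname{supp}\lambda$. There are groupings $G=G_0,\dots,G_q=G'$, with rows indexed by $\{1,\dots,2K\}$, and weights $\lambda=\nu^1,\dots,\nu^q=\lambda'$ on the segment $[\lambda,\lambda']$, with the following property. At step $s$, the groupings $G_{s-1}$ and $G_s$ underlie, row by row, $\nu^s$-optimal lifts $Y$ and $Y'$ with $\|\bar y_{\nu^s}-\bar y'_{\nu^s}\|\le\eps$.
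\end{lemma}

\begin{proof}
There are finitely many groupings. Their variances \eqref{eq:var} are continuous on the segment and rational on $[\lambda,\lambda')$. Hence the segment is a finite union of closed subsegments, each with a grouping that is optimal throughout it. List these groupings in order, preceded by $G$ and followed by $G'$. Consecutive ones are optimal for common weights, so their means are within $\eps$. Reindex them successively by Lemma \ref{lem:lift}(c). Each has at most $K$ nontrivial selections, so $2K$ rows suffice.
\end{proof}

By Lemma \ref{lem:exchange}, an entry in column $j$ moves by at most $\eps/\nu^s_j$ at step $s$. It has at most $k_j+1$ possible values. Therefore, along a chain or a concatenation of chains on which column $j$ has weight at least $c>0$,
\begin{equation}\label{eq:drift}
\text{each entry of column $j$ stays within $d_\partial$-distance $k_j\eps/c$ of its initial value.}
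\end{equation}

Put $\delta=KL\eps$. The next lemma is a quantitative form of (S2): a row with one low entry is narrow.

\begin{lemma}\label{lem:width}
Suppose $\delta\le H$, and let $X$ be optimal for equal weights. For any row of $X$, with entries $(u_j,h_j)$, and any column $i$,
\[
\max_{j,l}|u_j-u_l|\le20Kb,\qquad\text{where } b=\sqrt{2H(h_i+\delta)} .
\]
\end{lemma}

\begin{proof}
Let $S=\{j\ne i:h_j>\delta\}$. Lemma \ref{lem:split} gives $|u_j-\bar u|\le b$ for $j\notin S$, and $|u_S-\bar u|\le b$ if $S\ne\emptyset$. It therefore suffices to prove
\begin{equation}\label{eq:goal}
|u_j-u_l|\le14Kb+3b\qquad\text{for distinct }j,l\in S .
\end{equation}
If such $j,l$ exist, then $L\ge3$ and $K\ge2$, so $6\eps\le\delta\le H$ and $12H\eps\le b^2$. Put
\[
\nu(\tau)=(1-2\tau)e_i+\tau e_j+\tau e_l,\qquad\tau_*=\eps/H\le1/6 .
\]
Follow the row along a chain from equal weights to $\nu(1/3)$, and then along a chain to $\nu(\tau_*)$. For a lift $Z$, write $u_j(Z)$ for the horizontal coordinate of entry $j$ in this row, $\bar u(Z)$ for that of the row mean, and $c(Z)=(u_j(Z)+u_l(Z))/2$.

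Column $i$ always has weight at least $1/L$, so by \eqref{eq:drift} its entry always has height at most $h_i+\delta$. On the first chain, columns $j$ and $l$ also have weight at least $1/L$. Their entries stay off the diagonal there, and move by at most $L\eps\le b$ in each step.

Now consider a step $Y\to Y'$ of the second chain, with weights $\nu=\nu(\tau)$. Let $Z$ be $Y$ with column $j$ taken from $Y'$. By Lemma \ref{lem:exchange}, $Q_\nu(Z)\le\V(\nu)+\eps^2/2$. Lemma \ref{lem:split}, for the columns $\{j,l\}$, gives
\[
(c(Z)-\bar u(Z))^2\le\frac{\eps^2}{4\tau}+b^2\le\frac{H\eps}4+b^2\le\frac{49}{48}b^2 .
\]
Since $c(Z)-\bar u(Z)=(1-2\tau)(c(Z)-u_i(Y))$ and $1-2\tau\ge1/3$, we obtain $|c(Z)-u_i(Y)|\le7b/2$. The same bound holds with $Y$ in place of $Z$. Hence
\[
|u_j(Y')-u_j(Y)|=2|c(Z)-c(Y)|\le14b ,
\]
and likewise for column $l$.

Stop after the first step that makes entry $j$ or entry $l$ diagonal, or after the last step if there is none. Let $Y'$ be the lift reached. We claim that $|u_j(Y')-u_l(Y')|\le3b$. If, say, entry $j$ is diagonal, then $u_j(Y')=\bar u(Y')$ by Lemma \ref{lem:lift}(b), and the difference is $2|\bar u(Y')-c(Y')|\le2b$ by Lemma \ref{lem:split}. Otherwise the weights are $\nu(\tau_*)$, and Lemma \ref{lem:split} gives
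\[
(u_j(Y')-\bar u(Y'))^2\le2H(h_i+\delta+\tau_*H)=b^2+2H\eps\le2b^2 .
\]
The same holds for $l$, which proves the claim.

Up to the stopping time, the horizontal coordinate of entry $j$ takes at most $k_j+1$ values and moves by at most $14b$ in each step. Thus $|u_j-u_j(Y')|\le14k_jb$, and similarly for $l$. As $k_j+k_l\le K$, this proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stable}]
Let $X$ be optimal for equal weights, let $M\in\M(\lambda)$, and put $g=\sqrt{H\delta}$. We show that
\begin{equation}\label{eq:final}
\W(M,[\bar x_\lambda])\le44K\sqrt{2K}\,g .
\end{equation}
The upper bound follows on letting $\eps\downarrow J$. Both diagrams have at most $K$ points, of height at most $H$, so \eqref{eq:final} is clear if $\delta>H$. Assume $\delta\le H$, so that $\delta\le g$.

Take a chain from the grouping of $X$ to a $\lambda$-optimal grouping with mean $M$, and let $Y$ be its last lift. Column $j$ has weight at least $\lambda_j/L$ along the chain. Fix a row, and for now let $x_j,y_j$ denote its entries in $X,Y$ and $\bar x,\bar y$ their $\lambda$-weighted means. Only columns with $\lambda_j>0$ are considered. By \eqref{eq:drift}, $\sum_j\lambda_jd_\partial(x_j,y_j)\le\delta$. With $S=\{j:|x_j-y_j|\le h(x_j)+h(y_j)\}$, this reads
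\begin{equation}\label{eq:row}
\sum_{j\in S}\lambda_j|x_j-y_j|+\sum_{j\notin S}\lambda_j\big(h(x_j)+h(y_j)\big)\le\delta .
\end{equation}
Let $p$ be the weight of $S$. If $p\le g/H$, then $h(\bar x)+h(\bar y)\le2pH+\delta\le3g$. Otherwise, let $u_S^x,u_S^y$ be the $\lambda$-weighted horizontal centroids of the entries in $S$. By \eqref{eq:row} and Lemma \ref{lem:split},
\[
|h(\bar x)-h(\bar y)|\le g,\qquad|u_S^x-u_S^y|\le\delta/p\le g,\qquad|u_S^y-u(\bar y)|\le\sqrt2\,g .
\]
If $p=1$, then $u(\bar x)=u_S^x$. If $p<1$, then \eqref{eq:row} provides $i\notin S$ with $(1-p)h(x_i)\le\delta$, and Lemma \ref{lem:width} gives
\[
|u(\bar x)-u_S^x|\le(1-p)\,20K\sqrt{2H(h(x_i)+\delta)}\le40Kg .
\]
In all cases $d_\partial(\bar x,\bar y)\le44Kg$. In each of the $2K$ rows, either pair $\bar x$ with $\bar y$ or send both to the diagonal, whichever is cheaper. This costs at most $d_\partial(\bar x,\bar y)^2$ per row, and \eqref{eq:final} follows.

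For sharpness, take Example \ref{ex:three}. Sending all points of the two tied means to the diagonal shows that $0<J\le3a^2$. Consider any lift. If the two points lie in different rows, its error at the weights $(\frac12,\frac12,0)$ is at least $1/2$. If they share a row, let $(s,0)$ be its third entry. The errors at $(\frac12,0,\frac12)$ and $(0,\frac12,\frac12)$ are then $\min\{|s\pm a|/2,\,1/\sqrt2\}$, and one of these is at least $a/2$. Hence $A\ge a/2\ge\sqrt J/4$.
\end{proof}

\subsection{Dependence on the Number of Points}

Theorem \ref{thm:unique} holds for infinite diagrams, so one might expect a stability estimate that does not involve $K$. There is none, because large diagrams approximate curved parts of Wasserstein space.

\begin{proposition}\label{prop:size}
There is a sequence of triples of finite diagrams, with uniformly bounded $\W$-distance to the empty diagram, along which $J\to0$ and $\liminf A>0$.
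\end{proposition}

\begin{proof}
Let $U$ be the closed unit disc centered at $o=(0,100)$, and let $o+\xi$ be uniform on $U$. Let $T_1=I$, and let $T_2,T_3$ be noncommuting symmetric positive definite matrices of norm at most one. Let $\mu_j$ be the law of $o+T_j\xi$. Choose $n$-point diagrams $D_j^n$ in $U$ whose empirical measures converge to $\mu_j$. We show that $J=o(\sqrt n)$ and $\liminf A/\sqrt n>0$. Scaling by $n^{-1/2}$ then gives the result.

First, no row of an optimal lift has both diagonal and off-diagonal entries. Otherwise, let $i$ be a column of weight at least $1/3$. All columns have $n$ points, so there are a column $j$ and rows $r,r'$ such that $r$ is off-diagonal in $i$ but not in $j$, and $r'$ in $j$ but not in $i$. Move into $r$ all off-diagonal entries of $r'$ whose columns are diagonal in $r$, replacing them by the projection of the old mean of $r'$. If their total weight is $p$, the horizontal part of $Q_\lambda$ increases by at most $4p$, and the vertical part decreases by at least $2\cdot99p\,(99/3-2)$. This contradicts optimality.

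Thus all means have $n$ points in $U$. Between such diagrams, $\W/\sqrt n$ is the usual Wasserstein distance of the empirical measures. Absolutely continuous measures have a unique Wasserstein barycenter for all weights \citep{agueh}; call it $\beta_\lambda$. It is supported in $U$, so it can be approximated by $n$-point diagrams in $U$. Hence, if $\lambda^n\to\lambda$, every limit of the empirical measures of Fréchet means for $\lambda^n$ is a barycenter, and equals $\beta_\lambda$. By compactness, $J=o(\sqrt n)$.

Suppose that, along a subsequence, there are lifts with error $o(\sqrt n)$ for all weights. A row that is off-diagonal in exactly one of the columns $i,j$ contributes to $(x_i+x_j)/2$ a point at distance at least $48$ from both $U$ and $\dg$. So there are $o(n)$ such rows. Along a further subsequence, the empirical law of the entirely off-diagonal rows converges to a coupling $(\xi_1,\xi_2,\xi_3)$ of the $\mu_j$ in which $(\xi_i+\xi_j)/2$ has law $\beta_{(e_i+e_j)/2}$. The midpoint of the optimal coupling of $\mu_i,\mu_j$ has the same law. By the parallelogram identity, every pair $(\xi_i,\xi_j)$ is therefore optimal. An optimal coupling of absolutely continuous measures is unique, and is characterized by being induced by the gradient of a convex function \citep{brenier}. Thus $\xi_j-o=T_j(\xi_1-o)$, and $T_3T_2^{-1}$ is symmetric. Then $T_2$ and $T_3$ commute, a contradiction.
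\end{proof}

\section{Certifying Uniqueness for Truncated Persistence Diagrams}\label{sec:trunc}

\cite{cao} obtain flat groupings by deleting points near the diagonal, and ask how the threshold might be chosen systematically. The thresholds that give unique means can be read off the sample exactly. Write $D^{>t}$ for the points of $D$ with $d-b>t$.

\begin{theorem}\label{thm:test}
For finite diagrams with rational births and deaths, one can decide in polynomial time whether the family has unique means. If it does, one can compute in polynomial time a lift $X$ with $\M(\lambda)=\{[\bar x_\lambda]\}$ for all $\lambda$. The set of $t\ge0$ for which $D_1^{>t},\dots,D_L^{>t}$ has unique means can also be computed in polynomial time.
\end{theorem}

\begin{proof}
Matching two diagrams is a transportation problem with one node for each location and one diagonal node on each side. Its polytope has integral vertices. So the optimal matching is unique exactly when each variable has equal maximum and minimum on the optimal face, which linear programming decides. Reject the family if some pair fails this test.

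Next, build an isometric lift one column at a time. Given an isometric lift $X=(x_1,\dots,x_q)$ with equally weighted mean $z$ and variance $Q$, attach $D_{q+1}$ to $z$, obtaining a column $y$. Reject unless $\|x_j-y\|=\W(D_j,D_{q+1})$ for all $j\le q$. Non-null rows of an isometric lift contain only input points and their projections, so the running time is polynomial. If the procedure finishes, Theorem \ref{thm:unique} gives unique means.

Conversely, suppose the family has unique means. The straight grouping of $D_1,\dots,D_q$ is unique, so after adding null rows $X$ extends isometrically by some column $x_{q+1}$. By \eqref{eq:huygens},
\[
\frac1q\sum_{j\le q}\|x_j-y\|^2=Q+\W^2([z],D_{q+1})\le Q+\|z-x_{q+1}\|^2=\frac1q\sum_{j\le q}\W^2(D_j,D_{q+1}).
\]
Each term on the left is at least the corresponding term on the right, so the procedure does not reject.

Finally, as $t$ varies there are at most $K+1$ different truncated families, and we test each of them.
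\end{proof}

Truncation can also destroy uniqueness. In Example \ref{ex:three}, replace $D_3$ by $\{(0,1/2)\}$. The new family has unique means by Example \ref{ex:chain}, and loses them when its lowest point is deleted. So the admissible thresholds need not form an interval.

\section{Discussion}\label{sec:end}

The separation hypotheses in the definition of a flat grouping can be dropped, but the Euclidean geometry they produce is present whenever means are unique for all weights. Condition (S2) shows how restrictive this is. If bars from different diagrams never share a midpoint, each bar must either be matched in every other diagram or be matched in none. A feature shared by some, but not all, of the diagrams forces nonuniqueness for some weights.

Two questions remain open. Corollary \ref{cor:three} is our only result that excludes repeated points, and we do not know whether that hypothesis is needed. Also, Proposition \ref{prop:size} shows that the constant in Theorem \ref{thm:stable} must grow with the number of points per diagram, but we have not determined the optimal growth, nor whether the constant must grow with the number of diagrams.

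\end{document}
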